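# Optimal Tracking Speeds with Transient Price Impact: Rotation and Reversal

Claude

*Autonomous unpublished manuscript*

For one risky asset, Ekren and Muhle-Karbe showed that small transient price impact leaves the optimal speed for tracking the frictionless portfolio unchanged. We determine which speeds can occur for several assets, when the covariance and impact parameters are constant and transient impact consists of $m$ exponentially decaying, symmetric positive definite components. With the temporary cost matrix normalized to the identity, the attainable speed matrices are exactly those rotations of the purely temporary speed that are products of $m+1$ positive definite matrices. For an even number of assets, four resilience rates can produce the *negative* of the purely temporary speed, and three do not always suffice. We also solve the problem for one or two prescribed rates. Finally, with two rates and three correlated assets, the speed can have negative eigenvalues without any cross-impact.

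## 1. Introduction

An investor who faces price impact moves toward her frictionless target gradually. With a small temporary quadratic cost $\Lambda$, risk aversion $\gamma$ and return covariance $\Sigma$, her trading rate is $-K_0$ times her deviation from the target, where

$$
K_0=\Lambda^{-1/2}\big(\gamma\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\big)^{1/2}\Lambda^{1/2}. \tag{1.1}
$$

This speed appears in optimal execution (Almgren and Chriss, 2001) and in general portfolio problems (Moreau, Muhle-Karbe and Soner, 2017).

Ekren and Muhle-Karbe (2019) add a small transient impact of the type proposed by Gârleanu and Pedersen (2016). Their asymptotically optimal rate has one term for the price distortion and one for the deviation from the target. They find that the coefficient $K$ of the latter is still $K_0$ for one asset, and also for several assets in the limit of high resilience. Their introduction describes this as a general feature. Yet their Riccati equation immediately gives only $K^\top\Lambda K=\gamma\Sigma$, which determines $K$ up to an orthogonal factor. We ask which orthogonal factors occur.

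The answer depends on the number $m$ of time scales on which impact decays. Normalize $\Lambda$ to the identity. Theorem 3.1 shows that a solution of $K^\top K=\gamma\Sigma$ is the optimal speed for some impact kernel with $m$ rates if and only if it is a product of $m+1$ positive definite matrices. For two assets and $\Lambda$ proportional to $\Sigma$, the speed is $K_0$ rotated by an angle $\theta\in(-\pi,\pi]$, and the result reads as follows.

| Number of resilience rates | Attainable angles |
|---|---|
| 1 | $\theta=0$ |
| 2 | $-\pi/2<\theta<\pi/2$ |
| 3 | $-\pi<\theta<\pi$ |
| 4 or more | all |

At $\theta=\pi$, an investor whose target rises begins by selling, and one whose target falls begins by buying, in both assets. This happens although the kernel is symmetric and completely monotone, so that it does not permit price manipulation.

The one-rate model of Ekren and Muhle-Karbe is already affected. There, $K=K_0$ holds exactly under a commutation condition, which their numerical examples satisfy. Otherwise the optimal trade can initially increase the variance of the tracking error. We find the sharp threshold for this effect with two assets, and its asymptotics for many assets. Their theorems are unaffected; only the interpretation of their trading rate changes.

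Round trips in individual assets are familiar from multi-asset execution; see Horst and Xia (2019), Abi Jaber, Neuman and Tuschmann (2024), and Ackermann, Kruse and Urusov (2025). The closest structural result is due to Alfonsi, Klöck and Schied (2016). They show that symmetric, nonnegative, nonincreasing and convex kernels exclude manipulation. If the kernel also commutes, their optimal liquidation strategies are buy-only or sell-only along a fixed basis. Our results describe how far the noncommuting case can depart from such behavior in a tracking problem. Abi Jaber, Neuman and Tuschmann solve the portfolio problem for general matrix kernels through operator resolvents, and Smerlak (2026) treats one asset by Wiener–Hopf factorization. To our knowledge, the range of the optimal feedback has not been determined before.

Our question is an inverse optimal control problem in the sense of Kalman (1964), and we start from his return difference identity. Necessity follows from Schur's algorithm, and sufficiency from a matrix Stieltjes continued fraction. The link between such fractions and stable matrix polynomials is known (Choque Rivero, 2015; Zhan and Dyachenko, 2021). The additional task here is to match it with the positivity of the impact matrices. Products of positive definite matrices were classified by Ballantine (1968); Abdelgalil and Georgiou (2025) use them in a different control problem.

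The results concern the immediate response to a deviation. The optimally controlled system is always stable, so a wrong-way trade is eventually undone. Our reversal example uses widely separated rates and is not calibrated to data. For three or more *prescribed* rates, our condition on their spacing is sufficient but not claimed to be sharp.

Section 2 sets up the model, and Section 3 states the results. Sections 4–6 prove the classification. Section 7 treats one resilience rate, and Section 8 markets without cross-impact. The asymptotic verification argument is given in Appendix A.

**Notation.** $\mathbb S_n$ is the set of real symmetric positive definite $n\times n$ matrices, and $\mathcal P_\ell$ the set of products of $\ell$ such matrices, with $\mathcal P_0=\{I\}$. Inequalities between symmetric matrices refer to the semidefinite order. We write $|M|$ for the operator norm and $\operatorname{cond}(M)=|M||M^{-1}|$. A matrix polynomial is *stable* if it is invertible for $\operatorname{Re}s\ge0$.

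## 2. Model

### 2.1. Financial Market

There are a safe asset with price one and $n$ risky assets. The unaffected risky prices have drift $\mu_t$ and constant covariance matrix $\Sigma\in\mathbb S_n$. Fix $\gamma,\rho>0$ and set

$$
\langle f,g\rangle=\mathbb E\int_0^\infty e^{-\rho t}f_t^\top g_t\,dt,\qquad \|f\|^2=\langle f,f\rangle .
$$

We assume that the Merton portfolio $\mathcal M=(\gamma\Sigma)^{-1}\mu$ satisfies $d\mathcal M_t=b_t\,dt+\eta_t\,dW_t$ for a Brownian motion $W$. Here $\mathcal M_0$ is deterministic, and $b$ and the columns of $\eta$ have finite norm. The frictionless value is $V^0=\frac\gamma2\langle\mathcal M,\Sigma\mathcal M\rangle$.

### 2.2. Trading and Optimization with Frictions

Fix $\Lambda,C_1,\dots,C_m\in\mathbb S_n$ and rates $0<R_1<\dots<R_m$, which define the impact kernel $\sum_jC_je^{-R_jt}$. We use the critical scaling of Ekren and Muhle-Karbe. The holdings $H$ generate the price distortion

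$$
D_t=\epsilon\sum_{j=1}^m C_jy^j_t,\qquad \dot y^j_t=-\epsilon^{-1}R_jy^j_t+\dot H_t .
$$

Starting from $H_0=\mathcal M_0$ and $y^j_0=0$, the investor maximizes

$$
\mathcal J^\epsilon(\dot H)=\langle H,\mu+\dot D\rangle-\frac\gamma2\langle H,\Sigma H\rangle-\frac{\epsilon^2}2\langle\dot H,\Lambda\dot H\rangle
$$

over progressively measurable rates with $\|\dot H\|<\infty$. Denote the value by $V^\epsilon$.

### 2.3. The Tracking Speed

Put $x=H-\mathcal M$ and $\xi=(y^1,\dots,y^m,x)$. Define

$$
\Gamma=\operatorname{diag}(-R_1I,\dots,-R_mI,0),\qquad
\Psi=\operatorname{diag}(2R_1C_1,\dots,2R_mC_m,\gamma\Sigma),
$$

as well as $B=(I,\dots,I)^\top$ and $\Pi=(0,\dots,0,I)^\top$. The pair $(\Gamma,B)$ is stabilizable and $\Psi>0$. Standard linear-quadratic theory (Lancaster and Rodman, 1995) therefore gives a unique positive definite solution $A$ of

$$
\Psi+\Gamma A+A\Gamma-AB\Lambda^{-1}B^\top A=0, \tag{2.1}
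$$

which depends continuously on the parameters. With

$$
F=\Lambda^{-1}B^\top A=(L_1,\dots,L_m,K),
$$

all eigenvalues of $\Gamma-BF$ have negative real part. Moreover, $u=-F\xi$ is the unique solution of the deterministic problem

$$
\int_0^\infty(\xi^\top\Psi\xi+u^\top\Lambda u)\,dt\to\min,\qquad \dot\xi=\Gamma\xi+Bu, \tag{2.2}
$$

and the minimal value is $\xi_0^\top A\xi_0$.

We call $K=F\Pi$ the **tracking speed**. For $m=1$, the substitution $d=C_1y^1$ turns (2.1) into the Riccati equation of Ekren and Muhle-Karbe, and $K$ into their $\Lambda^{-1}Q_h^\top$. The next result confirms that $K$ plays the same role for every $m$, and that it matters at the leading order.

**Proposition 2.1.** *As $\epsilon\to0$,*

$$
V^\epsilon=V^0-\epsilon a+O(\epsilon^{3/2}),\qquad a=\frac12\,\mathbb E\int_0^\infty e^{-\rho t}\operatorname{Tr}(\eta_t^\top\Pi^\top A\Pi\eta_t)\,dt,
$$

*and $\dot H=-F\xi/\epsilon$ attains this expansion. Suppose that $\bar c=\mathbb E\int_0^\infty e^{-\rho t}\eta_t\eta_t^\top dt$ is positive definite. If $F'$ is a constant matrix and the rates $\dot H=-F'\xi/\epsilon$ are admissible and optimal up to $o(\epsilon)$, then $F'\Pi=K$.*

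*Proof.* See Appendix A. ∎

In (2.2), an investor with deviation $x$ and undistorted prices starts to trade at the rate $-Kx$. We call $x$ **amplified** if $x^\top\Sigma Kx<0$, that is, if this trade increases the tracking-error variance $x^\top\Sigma x$. With purely temporary impact, no deviation is amplified.

## 3. Main Results

Fix $\Lambda$, $\Sigma$ and $\gamma$. A matrix $K$ is *attainable with the rates $R_1,\dots,R_m$* if it is the tracking speed for some $C_1,\dots,C_m\in\mathbb S_n$. It is *attainable with $m$ rates* if this holds for some choice of the rates. Write $\hat K=\Lambda^{1/2}K\Lambda^{-1/2}$, so that $\hat K_0\in\mathbb S_n$.

### 3.1. Attainable Speeds

**Theorem 3.1.** *Let $m\geq1$. A real matrix $K$ is attainable with $m$ rates if and only if*

$$
K^\top\Lambda K=\gamma\Sigma\qquad\text{and}\qquad\hat K\in\mathcal P_{m+1}. \tag{3.1}
$$

*If (3.1) holds and $\hat K=U_1\cdots U_{m+1}$ with $U_j\in\mathbb S_n$, then $K$ is attainable with any rates such that*

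$$
R_j\ge5\operatorname{cond}(U_j)\,R_{j-1},\qquad j=2,\dots,m. \tag{3.2}
$$

*Proof.* See Sections 5 and 6. ∎

The first condition in (3.1) says that $\hat K=O\hat K_0$ with $O$ orthogonal. The second forces $\det O=1$ and limits the rotation. It also follows that

$$
\gamma x^\top\Sigma Kx=v^\top\hat Kv\qquad\text{for }v=\Lambda^{1/2}Kx. \tag{3.3}
$$

Ballantine (1968) proved the following for a real matrix $M$ with positive determinant:

- $M\in\mathcal P_2$ if and only if $M$ is diagonalizable with positive eigenvalues.
- $M\in\mathcal P_3$ if and only if either $M\in\mathbb S_n$, or $M$ is not symmetric and $v^\top Mv>0$ for some $v$.
- $M\in\mathcal P_4$ if and only if $M$ is not a negative multiple of $I$.
- $M\in\mathcal P_5$ always.

Theorem 3.1 thus takes an explicit form.

**Corollary 3.2.** *Suppose $K^\top\Lambda K=\gamma\Sigma$ and $\det K>0$. Then $K$ is attainable*

1. *with one rate if and only if it is diagonalizable with positive eigenvalues;*
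2. *with two rates if and only if either $K=K_0$, or $\hat K$ is not symmetric and $v^\top\hat Kv>0$ for some $v$;*
3. *with three rates if and only if it is not a negative multiple of $I$;*
4. *always with four or more rates.*

*In particular, for even $n$, the minimal number of rates needed to attain $-K_0$ is four if $\Lambda$ is proportional to $\Sigma$, and three otherwise.*

By (3.3), one or two rates always leave some deviation whose risk is reduced at once. For even $n$, three rates can amplify every nonzero deviation: take $O\ne-I$ close to $-I$. By continuity, this behavior persists on an open set of parameters.

**Example 3.3.** Let $n=2$ and $\Lambda=\gamma\Sigma=I$, so that $K_0=I$. We have

$$
\begin{pmatrix}53&72\\72&103\end{pmatrix}^{-1}
\begin{pmatrix}1&2\\2&5\end{pmatrix}
\begin{pmatrix}11&0\\0&1\end{pmatrix}
\begin{pmatrix}1&-2\\-2&5\end{pmatrix}
\begin{pmatrix}13&12\\12&13\end{pmatrix}=-I .
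$$

The three middle factors have condition numbers at most $34$, $11$ and $34$. Hence $K=-I$ is attainable whenever the ratios of four consecutive rates are at least $170$, $55$ and $170$. Section 6 and formula (4.2) give the impact matrices.

### 3.2. Two Prescribed Rates

For two rates, the constant in (3.2) can be removed, and the resulting condition is exact.

**Theorem 3.4.** *A matrix $K$ is attainable with the rates $R_1<R_2$ if and only if $K^\top\Lambda K=\gamma\Sigma$ and*

$$
\hat K=U_1U_2U_3\quad\text{for some }U_1,U_2,U_3\in\mathbb S_n\text{ with }\operatorname{cond}(U_2)<R_2/R_1 .
$$

*Proof.* See Sections 5 and 6. ∎

**Example 3.5.** Let $n=2$ and $\gamma\Sigma=k^2\Lambda$ with $k>0$. Then $\hat K=kO_\theta$ for a rotation $O_\theta$. Since $U_1U_2U_3U_2=U_1(U_2U_3U_2)$, Theorem 3.4 requires exactly that $O_\theta U\in\mathcal P_2$ for some $U\in\mathbb S_2$ with $\operatorname{cond}(U)<R_2/R_1$. For $\theta\neq0$, this means $\cos\theta\operatorname{Tr}U>2\sqrt{\det U}$. The attainable angles are therefore precisely those with

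$$
|\theta|<\arcsin\frac{R_2-R_1}{R_2+R_1}.
$$

### 3.3. One Resilience Rate

We now turn to the model of Ekren and Muhle-Karbe, with $C=C_1$ and $R=R_1$. Let $k_1\ge\dots\ge k_n>0$ be the eigenvalues of $K_0$. Let $\kappa_n$ be the infimum of $k_1/k_n$ over all markets with $n\geq2$ assets and one rate in which some deviation is amplified.

**Theorem 3.6.** *Let $m=1$, and fix $R>0$.*

1. *$K=K_0$ if and only if $C\Lambda^{-1}\Sigma=\Sigma\Lambda^{-1}C$.*
2. *The eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of $K$ satisfy $\lambda_1\cdots\lambda_i\le k_1\cdots k_i$ for all $i$, with equality for $i=n$. Every list of distinct positive numbers with these properties occurs for some $C$.*
3. *For $n=2$, there is a $C$ for which some deviation is amplified if and only if $k_1/k_2>3+2\sqrt2$.*
4. *As $n\to\infty$,*
$$
\log\kappa_n\sim\frac{\pi^2}{2\log n}.
$$

*Proof.* See Section 7. ∎

Thus the product of the speeds is what remains universal with several assets. Transient impact can only lower the largest speed and raise the smallest one. By (4), an arbitrarily small spread of the temporary speeds permits amplification once there are enough assets.

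### 3.4. Markets without Cross-Impact

A market has *no cross-impact* if $\Lambda,C_1,\dots,C_m$ are diagonal. Its assets then interact only through $\Sigma$.

**Theorem 3.7.**

1. *With two assets, no cross-impact and any number of rates, the eigenvalues of $K$ are positive.*
2. *For any $0<R_1<R_2$, there is a market with three assets, these two rates and no cross-impact in which $K$ has two negative eigenvalues.*

*Proof.* See Section 8. ∎

If $x$ is an eigenvector for a negative eigenvalue, the investor begins by buying more of exactly the portfolio that she already holds in excess.

## 4. Outline of the Proof and Spectral Factorization

### 4.1. Outline of the Proof

We associate with each market a stable matrix polynomial $P$ of degree $m+1$ whose constant term is a positive multiple of $K$. The symmetry of the impact matrices makes $P(-s)^\top P(s)$ symmetric, and their positivity makes its signs alternate at the resilience rates. Section 5 lowers the degree of $P$ one step at a time, at the price of one positive definite factor per step. Section 6 builds $P$ from given factors and scales them to obtain the alternating signs.

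A change of basis of the holdings acts by congruence on $\Lambda,\Sigma,C_j$ and by similarity on $K$. In Sections 4–7, we may therefore assume $\Lambda=I$, so that $\hat K=K$. We write $S=\gamma\Sigma$.

### 4.2. The Polynomial of a Market

**Lemma 4.1.** *The matrix polynomial*

$$
P(s)=\prod_{j=1}^m(s+R_j)\,\Big(sI+K+\sum_{j=1}^m\frac{s}{s+R_j}L_j\Big)
$$

*is monic of degree $m+1$ and stable. It satisfies $P(0)=R_1\cdots R_mK$ and*

$$
Q(s):=P(-s)^\top P(s)=\prod_{j=1}^m(R_j^2-s^2)\,\Big(S-s^2I-\sum_{j=1}^m\frac{2R_js^2}{R_j^2-s^2}C_j\Big). \tag{4.1}
$$

*In particular, $K^\top K=S$, the matrix $Q(s)$ is symmetric, and*

$$
Q(R_j)=-2R_j^3\prod_{i\ne j}(R_i^2-R_j^2)\,C_j, \tag{4.2}
$$

*so that $(-1)^jQ(R_j)>0$.*

*Proof.* Put $G(s)=(sI-\Gamma)^{-1}B$. Then $P(s)=s\prod_j(s+R_j)\,(I+FG(s))$. Hence $\det P(s)=\det(sI-\Gamma+BF)$, and $P$ is stable. Equation (2.1) can be written as

$$
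\Psi-F^\top F=(-sI-\Gamma)A+A(sI-\Gamma).
$$

Multiplying by $G(-s)^\top$ on the left and $G(s)$ on the right gives Kalman's identity

$$
(I+FG(-s))^\top(I+FG(s))=I+G(-s)^\top\Psi G(s).
$$

Multiplication by $-s^2\prod_j(R_j^2-s^2)$ yields (4.1). Now evaluate at $0$ and $R_j$. ∎

**Lemma 4.2.** *Let $K^\top K=S$. Let $P$ be a real monic matrix polynomial of degree $m+1$ that is invertible for $\operatorname{Re}s>0$ and has $P(0)=R_1\cdots R_mK$. Suppose that $Q(s)=P(-s)^\top P(s)$ is symmetric for all $s$, and that $(-1)^jQ(R_j)>0$ for all $j$. Then (4.2) defines matrices $C_j\in\mathbb S_n$ for which the tracking speed is $K$.*

*Proof.* The sign conditions give $C_j\in\mathbb S_n$. Since $Q(-s)=Q(s)^\top=Q(s)$, both sides of (4.1) are polynomials of degree $m+1$ in $s^2$. They have the same leading coefficient and agree at $0,R_1^2,\dots,R_m^2$. So (4.1) holds.

Its right-hand side is positive definite on the imaginary axis, so $P$ is stable. Let $\bar P$ be the polynomial of Lemma 4.1 for these $C_j$. Then

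$$
P(s)\bar P(s)^{-1}=P(-s)^{-\top}\bar P(-s)^\top .
$$

The left side has no poles for $\operatorname{Re}s\ge0$, and the right side has none for $\operatorname{Re}s\le0$. Both tend to $I$ at infinity. Hence $P=\bar P$, and the constant terms agree. ∎

## 5. Necessity

Let $\mathcal H_\ell$ consist of the real stable matrix polynomials $P$ of degree $\ell$ with invertible leading coefficient $P_\ell$ and with $Q(s)=P(-s)^\top P(s)$ symmetric for all $s$. For $P\in\mathcal H_\ell$, set

$$
\tau(P)=P(0)P_\ell^{-1},\qquad \Theta(s)=P(-s)P(s)^{-1}=P(s)^{-\top}Q(s)P(s)^{-1}. \tag{5.1}
$$

The last expression shows that $\Theta(s)$ is symmetric.

**Lemma 5.1.** *If $P\in\mathcal H_\ell$ and $\ell\ge1$, then $|\Theta(s)|<1$ for $\operatorname{Re}s>0$.*

*Proof.* For real $\omega$, we have $\Theta(i\omega)^{-1}=\Theta(-i\omega)=\Theta(i\omega)^*$, so $\Theta$ is unitary on the imaginary axis. It is analytic and bounded on the closed right half-plane. Thus $|\Theta|\le1$ there.

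If equality holds at one interior point, it holds throughout by the maximum principle. In that case the real symmetric matrix $\Theta(1)$ has a real unit eigenvector $v$ with eigenvalue $\pm1$. The maximum principle gives $v^\top\Theta(s)v\equiv\pm1$, hence $\Theta(s)v\equiv\pm v$. This means

$$
P(s)^{-1}v=\pm P(-s)^{-1}v .
$$

This rational function has no poles in either closed half-plane and vanishes at infinity. It is therefore zero, which contradicts $v\ne0$. ∎

Consequently, $Y(s)=(I-\Theta(s))(I+\Theta(s))^{-1}$ is analytic and has positive definite Hermitian part for $\operatorname{Re}s>0$. Also, $Y(r)\in\mathbb S_n$ for $r>0$.

**Lemma 5.2.** *Let $P\in\mathcal H_\ell$ with $\ell\ge1$. Fix $r>0$ and put $Y=Y(r)$. There is $\tilde P\in\mathcal H_{\ell-1}$ such that*

$$
r\,\tau(\tilde P)=
\begin{cases}
Y^{1/2}\tau(P)\,Y^{-1/2},&\ell\text{ even},\\
Y^{1/2}\tau(P)\,Y^{1/2},&\ell\text{ odd}.
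\end{cases}\tag{5.2}
$$

*Proof.* Put $M=\Theta(r)$ and $Z=(I-M^2)^{-1}$, and define

$$
\tilde P(s)=Z^{1/2}\,\frac{P(s)-MP(-s)}{s+r}.
$$

The numerator vanishes at $s=-r$, so $\tilde P$ is a polynomial. The numerator also equals $(I-M\Theta(s))P(s)$, and $|M|<1$, so $\tilde P$ is stable.

With $p=P(s)$ and $q=P(-s)$, the identity $Z=I+M^2Z$ gives

$$
(r^2-s^2)\tilde P(-s)^\top\tilde P(s)=q^\top p+\big(q^\top M^2Zp+p^\top M^2Zq\big)-q^\top MZq-p^\top MZp .
$$

This is symmetric. Finally, $Z^{1/2}(I\mp M)=Y^{\pm1/2}$. Hence $\tilde P(0)=Y^{1/2}P(0)/r$. The leading coefficient of $\tilde P$ is $Y^{1/2}P_\ell$ for even $\ell$ and $Y^{-1/2}P_\ell$ for odd $\ell$. ∎

*Proof of necessity in Theorem 3.1.* For $\ell\geq1$, the set $\mathcal P_\ell$ contains $\mathcal P_{\ell-1}$ and is invariant under positive scalars. It is also invariant under similarity for even $\ell$, and under congruence for odd $\ell$. To see this, replace the factors $U_j$ alternately by $GU_jG^\top$ and $G^{-\top}U_jG^{-1}$ for an invertible $G$.

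Since $\tau=I$ on $\mathcal H_0$, induction with (5.2) gives $\tau(P)\in\mathcal P_\ell$ for all $P\in\mathcal H_\ell$. Apply this to the polynomial of Lemma 4.1. ∎

*Proof of necessity in Theorem 3.4.* Let $P\in\mathcal H_3$ be the polynomial of the market, and let $Y=Y(R_1)$. By (5.2), $Y^{1/2}KY^{1/2}=UV$ for some $U,V\in\mathbb S_n$. Thus

$$
K=(Y^{-1/2}UY^{-1/2})\,Y\,(Y^{-1/2}VY^{-1/2}).
$$

By (4.2) and (5.1), $\Theta(R_1)<0<\Theta(R_2)$. Hence $Y(R_2)<I<Y(R_1)$. Apply Harnack's inequality in the half-plane to the positive harmonic functions $\operatorname{Re}v^\top Y(s)v$, for real $v\ne0$. This gives

$$
I<Y(R_1)\le\frac{R_2}{R_1}Y(R_2)<\frac{R_2}{R_1}I .
$$

So $\operatorname{cond}(Y)<R_2/R_1$. ∎

## 6. Sufficiency

**Proposition 6.1.** *Let $K^\top K=S$ and $\ell=m+1$. Suppose $T_1,\dots,T_\ell\in\mathbb S_n$ satisfy $T_1\cdots T_\ell=R_1\cdots R_mK$ and*

$$
\frac{T_j}{R_j}+R_j\big(T_{j+1}^{-1}+T_{j+3}^{-1}+\cdots\big)<I,\qquad j=1,\dots,m, \tag{6.1}
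$$

*where the indices in the sum do not exceed $\ell$. Then $K$ is attainable with the rates $R_1,\dots,R_m$.*

*Proof.* Define

$$
p_{-1}=0,\qquad p_0=I,\qquad p_k(s)=sT_k^{-1}p_{k-1}(s)+p_{k-2}(s).
$$

The polynomial $p_k$ has degree $k$, the parity of $k$, and leading coefficient $(T_1\cdots T_k)^{-1}$. For even $k$, we have $p_k(0)=I$. Therefore

$$
P=(p_\ell+p_{\ell-1})\,T_1\cdots T_\ell
$$

is monic, and $P(0)=R_1\cdots R_mK$.

For $\operatorname{Re}s>0$, set $Z_1=sT_1^{-1}$ and $Z_k=sT_k^{-1}+Z_{k-1}^{-1}$. By induction, $Z_k$ is symmetric with positive definite Hermitian part, $p_k$ is invertible, and $Z_k=p_kp_{k-1}^{-1}$. With the invertible matrix $G=p_{\ell-1}(s)T_1\cdots T_\ell$, we obtain

$$
P(s)=(Z_\ell+I)G,\qquad P(-s)=(-1)^\ell(Z_\ell-I)G .
$$

Thus $P(s)$ is invertible, and

$$
Q(s)=(-1)^\ell G^\top(Z_\ell^2-I)G \tag{6.2}
$$

is symmetric. As $Q$ is a polynomial, it is symmetric for all $s$.

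Now take $s=R_j$, so that every $Z_k$ lies in $\mathbb S_n$. The recursion gives $Z_j^{-1}\le T_j/R_j$ and $Z_{k+1}^{-1}\le Z_k$. Hence

$$
Z_{j+1}\le R_jT_{j+1}^{-1}+T_j/R_j,\qquad Z_{k+2}\le R_jT_{k+2}^{-1}+Z_k .
$$

By (6.1), $Z_k<I$ whenever $k-j$ is positive and odd. It follows that $Z_k\ge Z_{k-1}^{-1}>I$ whenever $k-j$ is positive and even. So $(-1)^{\ell-j}(Z_\ell^2-I)>0$, and (6.2) gives $(-1)^jQ(R_j)>0$. Lemma 4.2 applies. ∎

*Proof of sufficiency in Theorem 3.1.* Let $K=U_1\cdots U_{m+1}$, and choose rates satisfying (3.2). For $2\le j\le m$, there is a positive multiple $T_j$ of $U_j$ with

$$
\sqrt5\,R_{j-1}I\le T_j\le R_jI/\sqrt5 .
$$

Set $T_1=\delta U_1$ and $T_{m+1}=(c/\delta)U_{m+1}$. Choose $c>0$, independently of $\delta$, so that $T_1\cdots T_{m+1}=R_1\cdots R_mK$. For small $\delta$, we have $T_1\le R_1I/\sqrt5$ and $T_{m+1}\ge\sqrt5R_mI$. Since $R_{j+2i}\ge25^iR_j$, the left side of (6.1) is at most

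$$
\frac1{\sqrt5}\Big(1+\sum_{i\ge0}25^{-i}\Big)I=\frac{49}{24\sqrt5}\,I<I .
$$

Proposition 6.1 completes the proof. ∎

*Proof of sufficiency in Theorem 3.4.* Choose a multiple $T_2$ of $U_2$ with $R_1I<T_2<R_2I$, and define $T_1,T_3$ as above. Condition (6.1) reads

$$
T_1/R_1+R_1T_2^{-1}<I,\qquad T_2/R_2+R_2T_3^{-1}<I .
$$

Both inequalities hold for small $\delta$. ∎

## 7. One Resilience Rate

For $m=1$, condition (3.2) is void. So for every $R>0$, the attainable speeds are the matrices in $\mathcal P_2$ with $K^\top K=S$. If $M\in\mathcal P_2$ has singular values $k_1,\dots,k_n$, a suitable orthogonal conjugate of $M$ is therefore attainable. By (3.3), some deviation is amplified if and only if $v^\top Kv<0$ for some $v$.

*Proof of Theorem 3.6.*

*Part (1).* Write $P(s)=s^2I+sX+RK$. Comparing coefficients in (4.1) gives

$$
X=X^\top,\qquad XK=K^\top X,\qquad 2RC=X^2-(K+RI)^\top(K+RI).
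$$

If $K=S^{1/2}$, then $X$ commutes with $S$, and so does $C$. Conversely, if $C$ and $S$ commute, an orthogonal change of basis splits (2.2) into scalar problems. Each has a positive speed whose square is the corresponding eigenvalue of $S$. Hence $K=S^{1/2}$.

*Part (2).* The singular values of $K$ are $k_1,\dots,k_n$, so the stated relations are Weyl's inequalities. Conversely, any positive numbers satisfying them form the diagonal of a real triangular matrix with these singular values (Horn, 1954; Horn and Johnson, 1991, Section 3.6). If they are distinct, this matrix lies in $\mathcal P_2$.

*Part (3).* The matrix $K$ is orthogonally similar to $\left(\begin{smallmatrix}\lambda_1&c\\0&\lambda_2\end{smallmatrix}\right)$. Some deviation is amplified if and only if $c^2>4\lambda_1\lambda_2$. With $\kappa=k_1/k_2$,

$$
\kappa+\frac1\kappa=\frac{\lambda_1}{\lambda_2}+\frac{\lambda_2}{\lambda_1}+\frac{c^2}{\lambda_1\lambda_2}. \tag{7.1}
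$$

Amplification thus requires $\kappa+1/\kappa>6$, that is, $\kappa>3+2\sqrt2$. Conversely, if this holds, choose $\lambda_1\ne\lambda_2$ with product $k_1k_2$ and ratio close to one. Defining $c$ by (7.1) then gives $c^2>4\lambda_1\lambda_2$.

*Part (4), lower bound.* We use the bound for real triangular matrices $N$,

$$
|N-N^\top|\le c_n|N+N^\top|,\qquad c_n=\frac1n\sum_{k=1}^n\Big|\cot\frac{\phi_k}2\Big|=\frac2\pi\log n+O(1), \tag{7.2}
$$

where $\phi_k=(2k-1)\pi/n$; see Kahan (1973) and Pokrzywa (1981). For completeness, let $N$ be upper triangular. Then $N-N^\top$ is the entrywise product of $N+N^\top$ with

$$
\operatorname{sgn}(j-i)=\frac1n\sum_{k=1}^n\cot\frac{\phi_k}2\,\sin\big((j-i)\phi_k\big).
$$

Entrywise multiplication by $\sin((j-i)\phi)$ is half the difference of two unitary conjugations, up to a factor $i$. It is therefore a contraction, and (7.2) follows.

Let $K\in\mathcal P_2$ and $2\delta=\log\operatorname{cond}(K)$. After an orthogonal similarity and a scaling, $K$ is upper triangular with positive diagonal, and $S=K^\top K$ satisfies $|\log S|\le2\delta$. Let $U_t$ be the upper triangular Cholesky factor of $S^t$, so that $U_0=I$ and $U_1=K$. Then $N_t=\dot U_tU_t^{-1}$ is upper triangular, and

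$$
N_t+N_t^\top=O_t^\top(\log S)\,O_t\qquad\text{with the orthogonal matrix }O_t=S^{t/2}U_t^{-1}.
$$

By (7.2), $|N_t|\le(1+c_n)\delta$. The direction of $U_tv$ moves at speed at most $|N_t|$. So the angle between $v$ and $Kv$ is at most $(1+c_n)\delta$. Amplification requires an angle above $\pi/2$, whence $\log\kappa_n\ge\pi/(1+c_n)$.

*Part (4), upper bound.* Let $J$ be the nilpotent upper shift matrix, and put

$$
Z=\frac4\pi\sum_{d\text{ odd}}\frac{(-1)^{(d-1)/2}}{d}J^d .
$$

The symmetric part of $Z$ is a Toeplitz matrix with symbol $\operatorname{sgn}\cos\phi$, so its norm is at most one. Let $Z_a$ be the skew-symmetric part and $\beta_n=|Z_a|$. For the unit vector $w=(i^k/\sqrt n)_{k=1}^n$, we have $w^*J^dw=i^d(1-d/n)$ for $d<n$. Hence

$$
\beta_n\ge|\operatorname{Im}w^*Zw|=\frac4\pi\sum_{d<n,\ d\text{ odd}}\Big(\frac1d-\frac1n\Big)=\frac2\pi\log n+O(1).
$$

Fix $\vartheta\in(\pi/2,\pi)$, and set $\delta=\vartheta/\beta_n$ and $M=e^{\delta Z}$. The bound on the symmetric part of $Z$ gives

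$$
\operatorname{cond}(M)\le e^{2\delta},\qquad |M-e^{\delta Z_a}|\le e^\delta-1 .
$$

There is a real unit vector $v$ with $v^\top e^{\delta Z_a}v=\cos\vartheta<0$. Thus $v^\top Mv<0$ for large $n$. Since $M$ is triangular with unit diagonal, arbitrarily small perturbations of its diagonal lie in $\mathcal P_2$. Therefore $\log\kappa_n\le2\vartheta/\beta_n$ for large $n$. Let $n\to\infty$ and then $\vartheta\downarrow\pi/2$. ∎

## 8. Markets without Cross-Impact

*Proof of Theorem 3.7(1).* After changing the sign of one asset if necessary, $\Sigma_{12}\le0$. Consider (2.2) with $y^j_0=0$ and a coordinate vector $x_0$. Extend $x$ by $x_0$ to negative times. By Plancherel's theorem, each component satisfies

$$
\int_0^\infty(y_i^j)^2dt=\frac{R_j}2\int_0^\infty e^{-R_jh}\int_{\mathbb R}\big(x_i(t+h)-x_i(t)\big)^2dt\,dh .
$$

Indeed, both sides equal $\frac1{2\pi}\int|\hat u_i(\omega)|^2(R_j^2+\omega^2)^{-1}d\omega$, where $\hat u_i$ is the Fourier transform of $u_i=\dot x_i$.

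We use the usual contraction argument for Dirichlet forms. Replacing each $x_i$ by $|x_i|$ does not increase these integrals. It leaves the temporary cost unchanged, and it does not increase $x^\top\Sigma x$. By uniqueness, the optimal path is nonnegative in both components. Since $\dot x(0)=-Kx_0$, this gives $K_{12},K_{21}\le0$.

The eigenvalues of $K$ are therefore real, and they are nonzero by (3.1). This remains true as $\Sigma_{12}$ increases to zero. At that point the problem decouples and both eigenvalues are positive. Continuity completes the proof. ∎

*Proof of Theorem 3.7(2).*

*Step 1: Two assets with cross-impact.* Fix $1<z<R_2/R_1$, and set

$$
K=\begin{pmatrix}-\alpha-3&-(\alpha+1)(\alpha+2)\\1&\alpha\end{pmatrix},\qquad Y=\operatorname{diag}(1,z).
$$

The eigenvalues of $K$ are $-1$ and $-2$. The matrix $KY$ has determinant $2z$ and trace $\alpha(z-1)-3$. For large $\alpha$ it has distinct positive eigenvalues, so $KY=UU'$ with $U,U'\in\mathbb S_2$. Thus $K=UY(Y^{-1}U'Y^{-1})$. By Theorem 3.4, $K$ is the tracking speed of a market with $\Lambda=I$, $\gamma\Sigma=S:=K^\top K$, the given rates, and some $C_1,C_2\in\mathbb S_2$.

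*Step 2: Embedding.* The positive semidefinite $2\times2$ matrices of trace one form a disc whose boundary consists of the matrices of rank one. Any three interior points lie in the interior of an inscribed triangle. To see this, enclose them in a nondegenerate triangle within the open disc, and push its vertices to the boundary along rays from its center.

So $I,C_1,C_2$ are combinations, with strictly positive weights, of the same three matrices $v_iv_i^\top$. Let $V$ be the $3\times2$ matrix with rows $v_i^\top$. We obtain diagonal $\tilde\Lambda,\tilde C_1,\tilde C_2\in\mathbb S_3$ with

$$
V^\top\tilde\Lambda V=I,\qquad V^\top\tilde C_jV=C_j .
$$

These define the impact in our three-asset market.

Complete the columns of $V$ to a $\tilde\Lambda$-orthonormal basis, and work in that basis from now on. The temporary cost matrix is then the identity, and the upper left blocks of the transient impact matrices are $C_1,C_2$. Choose the covariance so that $\gamma\tilde\Sigma=\operatorname{diag}(S,k)$ in this basis. Denote the Riccati solution by $A^{(k)}$ and the speed by $K^{(k)}$.

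*Step 3: Convergence of the values.* Let $\xi$ be an initial state in which $y^1,y^2,x$ have vanishing third coordinates, and identify it with a two-asset state. Using the two-asset optimizer shows that $\xi^\top A^{(k)}\xi\le\xi^\top A\xi$.

The optimal controls are thus bounded in $L^2$, and the optimal paths satisfy $\int_0^\infty x_3^2\,dt=O(1/k)$. Along a subsequence of any sequence $k\to\infty$, the controls converge weakly and the states converge pointwise. The limit has $x_3\equiv0$, so it is a control for the two-asset problem. Lower semicontinuity gives $\xi^\top A^{(k)}\xi\to\xi^\top A\xi$. By polarization, the upper left $2\times2$ block of $K^{(k)}=B^\top A^{(k)}\Pi$ converges to $K$.

*Step 4: Convergence of the spectrum.* We have $(K^{(k)})^\top K^{(k)}=\operatorname{diag}(K^\top K,k)$. Hence the lower left block of $K^{(k)}$ tends to zero. Moreover, the squared Frobenius norm of $(K^{(k)})^{-1}$ is $\operatorname{Tr}(S^{-1})+1/k$, so these inverses are bounded.

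It follows that the first two columns of $(K^{(k)})^{-1}$ converge to those of $\operatorname{diag}(K^{-1},0)$. They exhaust the limiting Frobenius norm, so the third column tends to zero. The limit matrix has the simple eigenvalues $-1$, $-1/2$ and $0$. For large $k$, the real matrix $K^{(k)}$ therefore has two negative eigenvalues. ∎

## Appendix A. Additional Proofs

*Proof of Proposition 2.1.* For an admissible rate, put $u=\epsilon\dot H$. Then $\xi_0=0$, $\|\xi\|<\infty$ and

$$
d\xi=\epsilon^{-1}(\Gamma\xi+Bu)\,dt-\Pi\,d\mathcal M .
$$

Boundary terms at infinity vanish below because all processes and drifts have finite norm. We write $\mathcal R$ for any term bounded by $c\,\epsilon(\|\xi\|+\|\xi\|^2)$, with $c$ independent of $\epsilon$ and the control.

*Step 1: The loss.* Integration by parts and $u=\epsilon\dot y^j+R_jy^j$ give

$$
\epsilon\langle H,C_j\dot y^j\rangle=\epsilon\rho\langle H,C_jy^j\rangle-\Big(R_j+\frac{\epsilon\rho}2\Big)\langle y^j,C_jy^j\rangle .
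$$

Since $H=x+\mathcal M$ and $\|\mathcal M\|<\infty$,

$$
V^0-\mathcal J^\epsilon=\mathcal Q+\mathcal R,\qquad \mathcal Q:=\tfrac12\langle\xi,\Psi\xi\rangle+\tfrac12\langle u,\Lambda u\rangle . \tag{A.1}
$$

Apply Itô's formula to $\frac\epsilon2e^{-\rho t}\xi_t^\top A\xi_t$. The stochastic integral is a martingale on bounded intervals by the Burkholder–Davis–Gundy inequality. We obtain $\langle A\xi,\Gamma\xi+Bu\rangle=-\epsilon a+\mathcal R$. Completing the square with (2.1) yields

$$
\mathcal Q=\epsilon a+\tfrac12\|\Lambda^{1/2}(u+F\xi)\|^2+\mathcal R . \tag{A.2}
$$

*Step 2: The expansion.* The feedback $u=-F\xi$ is admissible because $N=\Gamma-BF$ is stable. For this feedback, (A.2) and $\Psi>0$ give $\|\xi\|=O(\epsilon^{1/2})$. By (A.1), the same bound holds for any family of controls with loss $O(\epsilon)$. For all such families,

$$
V^0-\mathcal J^\epsilon=\epsilon a+\tfrac12\|\Lambda^{1/2}(u+F\xi)\|^2+O(\epsilon^{3/2}). \tag{A.3}
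$$

This proves the expansion and the asymptotic optimality of $F$.

*Step 3: Identification of the speed.* Let $\xi'$ and $\xi^*$ be the states under $F'$ and $F$, and put $G=F-F'$. By (A.3), $\|G\xi'\|=o(\epsilon^{1/2})$. Variation of constants gives

$$
\xi'_t-\xi_t^*=\epsilon^{-1}\int_0^te^{N(t-s)/\epsilon}BG\xi'_s\,ds .
$$

By Young's inequality, $\|\xi'-\xi^*\|=o(\epsilon^{1/2})$. Hence $\|G\xi^*\|=o(\epsilon^{1/2})$.

On the other hand, $\xi_t^*=-\int_0^te^{N(t-s)/\epsilon}\Pi\,d\mathcal M_s$. The drift of $\mathcal M$ contributes $O(\epsilon)$ to its norm, and the Itô isometry gives

$$
\epsilon^{-1}\|G\xi^*\|^2\longrightarrow\int_0^\infty\operatorname{Tr}\big(Ge^{Nr}\Pi\,\bar c\,\Pi^\top e^{N^\top r}G^\top\big)\,dr .
$$

The integrand is continuous and nonnegative, so it vanishes. At $r=0$, the assumption $\bar c>0$ yields $G\Pi=0$, that is, $F'\Pi=K$. ∎
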